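# A note on the number of permutations needed for generalized correlation coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many permutations, and which groups of permutations, make $\sum a_{ij}b_{\pi(i)\pi(j)}$ asymptotically normal simultaneously for all symmetric arrays satisfying Daniels' condition. With $M$ permutations of $N$ indices, the best possible Kolmogorov error has exact order $\min\{1,(N/M)^{1/3}+N^{-1/2}\}$, and independent uniform permutations attain it. A subgroup gives a vanishing error if and only if it contains the alternating group on all but $o(\sqrt N)$ of the indices.

## 1. Introduction

Many measures of association, and many non-parametric test statistics, are calibrated by the distribution of a generalized correlation coefficient
$$\Gamma=\sum_{i=1}^N\sum_{j=1}^N a_{ij}b_{\pi(i)\pi(j)} .$$
In the limit theory, $\pi$ is uniform on the symmetric group $S_N$. In computations it usually ranges over a far smaller set, as in the following examples.

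1. Monte Carlo tests (Dwass, 1957): a list of $M$ independent uniform permutations is drawn. When the list is stored or the seed is fixed, one list serves many pairs of arrays.
2. Subgroup tests (Chung and Fraser, 1958): $\pi$ is uniform on a subgroup. Koning and Hemerik (2022) choose the subgroup to gain power, and Domingo-Enrich, Dwivedi and Mackey (2025) permute bins of observations to save time.
3. Limited independence (see Alon and Lovett, 2013): $\pi$ is $t$-wise uniform, that is, the images of any $t$ indices are distributed as under $S_N$.

We ask when such a set reproduces the normal limit for all arrays at once.

For $\kappa>0$, let $\mathcal A_\kappa$ be the set of nonzero $N\times N$ arrays with
$$a_{ij}=a_{ji},\qquad \sum_{i,j}a_{ij}=0,\qquad \sum_{i,j,k}a_{ij}a_{ik}\ge \kappa N^3\max_{i,j} a_{ij}^2 ,$$
and put
$$W=W_{a,b}(\pi)=\frac{\Gamma}{2\sqrt{N^{-3}(\sum a_{ij}a_{ik})(\sum b_{ij}b_{ik})}} .$$
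The last condition defining $\mathcal A_\kappa$ was introduced by Daniels (1944) for antisymmetric arrays. Symmetric arrays were studied by Friedman and Rafsky (1983), Barbour and Eagleson (1986) and Pham, Möcks and Sroka (1989). The symmetric form of Daniels' theorem reads as follows.

**Theorem 1.1** (Zhu and Chen, 2021). *Fix $\kappa>0$, and for each $N$ let $a,b\in\mathcal A_\kappa$. If $\pi$ is uniform on $S_N$, then $W\to_d N(0,1)$ as $N\to\infty$.*

Sharper information is available for uniform $\pi$. This includes Berry–Esseen bounds (Zhao et al., 1997; Barbour and Chen, 2005), moderate deviations (Liu, Shao and Xu, 2026) and concentration inequalities (Zou et al., 2026). To treat an arbitrary probability measure $\mu$ on $S_N$, define
$$D_\kappa(\mu)=\sup_{a,b\in\mathcal A_\kappa}\ \sup_{t\in\mathbb R}\big|\mu(W_{a,b}\le t)-\Phi(t)\big| ,$$
where $\Phi$ is the standard normal distribution function. Theorem 1.1 remains true for $\pi\sim\mu_N$ exactly when $D_\kappa(\mu_N)\to0$ for every $\kappa$.

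Two existing arguments bear on this question. The moment computation of Daniels and of Zhu and Chen only needs $t$-wise uniformity with $t\to\infty$, but this forces a support of superpolynomial size. Alternatively, the events $\{\Gamma\le t\}$ are described by a quadratic inequality in $O(N^2)$ parameters, so they have Vapnik–Chervonenkis (VC) dimension $O(N^2)$ (Goldberg and Jerrum, 1995). A Monte Carlo list therefore has uniform sampling error $O(N/\sqrt M)$, which is informative only when $M\gg N^2$. We know of no earlier sharp bound, and of no description of the subgroups for which Theorem 1.1 holds.

In this note, we find the order of the smallest $D_\kappa(\mu)$ for every support size, and the order of $D_\kappa$ for every subgroup. Any superlinear number of permutations is enough, whereas a subgroup must have at least $(N-o(\sqrt N))!$ elements. These results concern the approximation of the null distribution. They do not affect the exact level of Monte Carlo and subgroup tests.

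## 2. Main theorems

In both theorems, $N\ge10$ and $0<\kappa\le10^{-3}$. The constant $c>0$ is absolute, and $C_\kappa$ depends only on $\kappa$. The upper bounds extend to larger $\kappa$ by monotonicity.

**Theorem 2.1.** *For $M\ge1$, let*
$$r(N,M)=\min\Big\{1,\ \Big(\frac NM\Big)^{1/3}+\frac1{\sqrt N}\Big\}.$$

*(a) The empirical measure $\hat\mu$ of $M$ independent uniform permutations satisfies $\mathsf E D_\kappa(\hat\mu)\le C_\kappa\, r(N,M)$.*

*(b) Every probability measure $\mu$ supported on at most $M$ permutations satisfies $D_\kappa(\mu)\ge c\, r(N,M)$.*

For a set $\Omega$ of indices, let $\mathrm{Alt}(\Omega)$ be the group of even permutations that fix every index outside $\Omega$. For a subgroup $G$ of $S_N$, put
$$k(G)=\min\{N-|\Omega|:\ \mathrm{Alt}(\Omega)\subset G\},$$
and write $D_\kappa(G)$ for the error of the uniform measure on $G$.

**Theorem 2.2.** *For every subgroup $G$ of $S_N$,*
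$$c\min\Big\{1,\frac{1+k(G)}{\sqrt N}\Big\}\le D_\kappa(G)\le C_\kappa\min\Big\{1,\frac{1+k(G)}{\sqrt N}\Big\}.$$

The next statement follows, after letting $\kappa$ tend to zero slowly in Theorem 2.1(a).

**Corollary 2.3.** *Theorem 1.1 holds for some sequence of measures supported on at most $M_N$ permutations if and only if $M_N/N\to\infty$. It holds for the uniform measures on subgroups $G_N$ if and only if $k(G_N)=o(\sqrt N)$.*

Consider first the case $M=N^2$, where the VC bound gives nothing. A random list has error of order $N^{-1/3}$, and no choice of permutations or weights improves this order. More generally, an error $\varepsilon$ between a large multiple of $N^{-1/2}$ and a small constant takes $M\asymp N/\varepsilon^3$ permutations. The Berry–Esseen rate $N^{-1/2}$ is first reached at $M\asymp N^{5/2}$. For $M=o(N^{5/2})$, the triangle inequality gives the same orders when $\Phi$ is replaced by the exact permutation distribution.

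The cube root comes from the double index. Arrays of the form $x_i+x_j$ have $O(N)$ parameters, and for them the VC bound is $O(\sqrt{N/M})$. Thus the part of $\Gamma$ that is negligible in Theorem 1.1 determines the rate in Theorem 2.1. Our proof of the lower bound uses the symmetry of the arrays, and we make no claim about antisymmetric ones.

The proof of Theorem 2.2 uses the list of 3-transitive groups, and hence the classification of finite simple groups. This seems hard to avoid. Combined with the moment proof of Theorem 1.1, Theorem 2.2 implies an absolute bound on the degree of transitivity of groups that are neither alternating nor symmetric. To our knowledge, that bound has no proof without the classification.

### 2.1. Notation and a decomposition

For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|$ is the operator norm. Let $\mathcal E$ be the set of unordered pairs of distinct indices, and let
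$$V_1=\Big\{x\in\mathbb R^N:\sum_i x_i=0\Big\},\qquad V_2=\Big\{f\in\mathbb R^{\mathcal E}:\sum_{j\ne i}f_{ij}=0\text{ for all }i\Big\}.$$
Write $x^\pi_i=x_{\pi(i)}$ and $f^\pi_e=f_{\pi e}$. The spaces $V_1$ and $V_2$ are absolutely irreducible representations of $S_N$, of dimensions $d_1=N-1$ and $d_2=N(N-3)/2$. Let $\rho_j(\pi)$ be the orthogonal map $v\mapsto v^\pi$ on $V_j$. For uniform $\pi$ and any operator $A$ on $V_j$, Schur's orthogonality relations give
$$\mathsf E\langle\rho_j(\pi),A\rangle^2=|A|^2/d_j. \tag{1}$$
The average of $\rho_j$ over all transpositions is $(1-\lambda_j)I$, where $\lambda_1=2/(N-1)$ and $\lambda_2=4/N$.

The orthogonal projection onto $V_1$ is $J=I-\mathbf 1\mathbf 1^{\mathsf T}/N$. The orthogonal complement of $V_2$ consists of the functions $z_i+z_j$. The projection onto $V_2$ is $\Pi=I-Q$, where
$$Q_{e,p}=\frac{|e\cap p|}{N-2}-\frac{2}{(N-1)(N-2)},\qquad e,p\in\mathcal E. \tag{2}$$
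In particular, $\|\Pi f\|_\infty\le5\|f\|_\infty$.

For $0\ne x\in V_1$ and $f\in V_2$, let $[x,f]$ be the array $x_i+x_j+f_{ij}$, with $f_{ii}=0$. Its row sums are $Nx_i$, so
$$[x,f]\in\mathcal A_\kappa\quad\text{whenever}\quad |x|^2\ge\kappa N\,(2\|x\|_\infty+\|f\|_\infty)^2. \tag{3}$$
For $a=[x,f]$ and $b=[y,g]$,
$$W=\frac{N\langle x,y^\pi\rangle+\langle f,g^\pi\rangle}{\sqrt N\,|x|\,|y|}. \tag{4}$$

Now let $a\in\mathcal A_\kappa$ be arbitrary. Rescale it so that $x_i=N^{-1}\sum_ja_{ij}$ satisfies $|x|^2=N$. Then $\|a\|_\infty\le\kappa^{-1/2}$. The map sending $\theta\in\mathbb R^N$ to the diagonal of $J\operatorname{diag}(\theta)J$ is within $3/N$ of the identity as an operator on $\ell^\infty$. We can therefore choose $\theta$ so that this diagonal is $(a_{ii}-2x_i)_i$. This gives
$$a=[x,f]+J\operatorname{diag}(\theta)J,\qquad f\in V_2,\qquad \|x\|_\infty,\|f\|_\infty,\|\theta\|_\infty\le K,$$
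where $K\ge1$ depends only on $\kappa$. The last summand has norm at most $K\sqrt N$ and is orthogonal to every array $[y,g]$. Treating $b$ in the same way, we obtain, for every $\pi$,
$$\big|W-N^{-1/2}\langle x,y^\pi\rangle-N^{-3/2}\langle f,g^\pi\rangle\big|\le K^2N^{-1/2}. \tag{5}$$

### 2.2. Proof of Theorem 2.1(a)

In this subsection, $C$ denotes constants depending only on $\kappa$. We may assume $M\ge N$. Put
$$h=\max\{(N/M)^{1/3},N^{-1/2}\},$$
so that $N^{-1/2}\le h\le1$ and $N/M\le h^3$. Let $\pi_1,\dots,\pi_M$ be the sampled permutations, and let $\epsilon_1,\dots,\epsilon_M$ be independent random signs, independent of them.

We discretize only the linear part of $W$. The set $\{x\in V_1:|x|^2=N,\ \|x\|_\infty\le K\}$ contains a Euclidean $h\sqrt N$-net with at most $(3/h)^N$ points. Let $\mathcal L$ be the set of functions $L(\pi)=N^{-1/2}\langle x_0,y_0^\pi\rangle$ with $x_0,y_0$ in this net. Let $\mathcal R$ be the set of functions $R(\pi)=\langle u,v^\pi\rangle$ with either
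$$u,v\in V_1,\ \ |u||v|\le h\sqrt N,\qquad\text{or}\qquad u,v\in V_2,\ \ |u||v|\le K^2\sqrt N .$$
Combine (5) with the identity
$$\langle x,y^\pi\rangle=\langle x_0,y_0^\pi\rangle+\langle x-x_0,y^\pi\rangle+\langle x_0,(y-y_0)^\pi\rangle .$$
It follows that for any $a,b\in\mathcal A_\kappa$ there are $L\in\mathcal L$ and $R_1,R_2,R_3\in\mathcal R$ such that
$$|W-L|\le|R_1|+|R_2|+|R_3|+K^2h\quad\text{on }S_N. \tag{6}$$

The first lemma uses the randomized concentration inequality method of Barbour and Chen (2005) and Chen and Shao (2007).

**Lemma 2.4.** *For uniform $\pi$ and all $L\in\mathcal L$, $R\in\mathcal R$, $t\in\mathbb R$,*
$$|\mathsf P(L\le t)-\Phi(t)|\le CN^{-1/2},\qquad \mathsf P(|L-t|\le8|R|)\le Ch .$$

*Proof.* Write $L=N^{-1/2}\langle x,y^\pi\rangle$. The variance of $\langle x,y^\pi\rangle$ is $\sigma^2=N^2/(N-1)$. By Bolthausen (1984), the Kolmogorov distance from $\langle x,y^\pi\rangle/\sigma$ to the standard normal law is at most an absolute constant times $\sum_{i,j}|x_iy_j|^3/(N\sigma^3)$. This gives the first bound.

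Let $\pi'$ be obtained from $\pi$ by exchanging the values at two distinct random positions, and let primes denote evaluation at $\pi'$. Then $|L'-L|\le\delta:=4K^2N^{-1/2}$. With $z=y^\pi$,
$$\sum_{i,j}(x_i-x_j)^2(z_i-z_j)^2=2N\sum_ix_i^2z_i^2+2N^2+4\langle x,z\rangle^2\ge2N^2 ,$$
so $\mathsf E\{(L'-L)^2\mid\pi\}\ge2/N$. By (1), $\mathsf ER^2\le Ch^2$. If $R$ comes from $V_j$, then also $\mathsf E(R'-R)^2=2\lambda_j\mathsf ER^2\le Ch^2/N$.

Put $H=8|R|+\delta$ and $F=\max\{-H,\min(H,L-t)\}$. By exchangeability and the Cauchy–Schwarz inequality,
$$\mathsf E(L'-L)(F'-F)=2\lambda_1\mathsf E(LF)\le Ch/N .$$
The function $F$ is nondecreasing in $L$ and 1-Lipschitz in $H$. Hence
$$(L'-L)(F'-F)\ge(L'-L)^2\,1\{|L-t|\le8|R|\}-8\delta|R'-R| .$$
Taking expectations gives $(2/N)\,\mathsf P(|L-t|\le8|R|)\le Ch/N$. ∎

To avoid a logarithmic loss, we use an inequality of Brailovskaya and van Handel (2024, Section 2.3, applied to the self-adjoint dilation), which builds on Bandeira, Boedihardjo and van Handel (2023). Let $X$ be a sum of independent centered real $d\times d$ matrices, each of operator norm at most $\beta$. Suppose that $\|\mathsf EXX^{\mathsf T}\|$ and $\|\mathsf EX^{\mathsf T}X\|$ are at most $\sigma^2$, and that $\mathsf E\langle X,A\rangle^2\le v^2|A|^2$ for all $A$. Then, with $\ell=\log(2d)$ and an absolute constant $C_0$,
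$$\mathsf E\|X\|\le2\sigma+C_0\big\{(\sigma v)^{1/2}\ell^{3/4}+\beta^{1/3}\sigma^{2/3}\ell^{2/3}+\beta\ell\big\}. \tag{7}$$

The next lemma bounds the proportion of sampled permutations that a remainder can carry across the level $t$.

**Lemma 2.5.** *For $L\in\mathcal L$ and $t\in\mathbb R$, let $w=1/\max(|L-t|,h)$. Let $\psi(z)=\min\{1,(|z|-1)_+\}$ and*
$$Z_{L,t}=\sup_{R\in\mathcal R}\frac1M\sum_{m=1}^M\psi\big(8w(\pi_m)R(\pi_m)\big).$$
*Then $\mathsf EZ_{L,t}\le Ch$.*

*Proof.* Lemma 2.4 gives $\mathsf P(|L-t|\le u)\le Cu$ for $u\ge h$. Therefore
$$\mathsf Ew^2=\int_h^\infty2u^{-3}\,\mathsf P(|L-t|\le u)\,du\le C/h .$$
Apply (7) to $X_j=\sum_m\epsilon_mw(\pi_m)\rho_j(\pi_m)$, for $j=1,2$. We may take $\sigma^2=CM/h$ and $\beta=1/h$. By (1), we may take $v^2=M/(h^2d_j)$. Since $v^2/\sigma^2\le CN^{-1/2}$, $\beta^2/\sigma^2\le C/N$ and $d_j\le N^2$, we get
$$\mathsf E\|X_j\|\le C\sqrt{M/h}.$$

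The function $\psi(8wR)$ vanishes unless $|L-t|\le8|R|$, so its mean is at most $Ch$ by Lemma 2.4. Also, $\psi$ is 1-Lipschitz and $\psi(0)=0$. Symmetrization and the contraction principle (Boucheron, Lugosi and Massart, 2013, Chapter 11) now give
$$
\begin{aligned}
\mathsf EZ_{L,t}&\le Ch+\frac CM\,\mathsf E\sup_{R\in\mathcal R}\Big|\sum_m\epsilon_mw(\pi_m)R(\pi_m)\Big|\\
&\le Ch+\frac{C\sqrt N}{M}\,\mathsf E(\|X_1\|+\|X_2\|)\le Ch+C\sqrt{\frac N{Mh}}\le Ch .\qquad∎
\end{aligned}
$$

We now finish the proof of part (a). Let $\mathcal T$ be a set of at most $2/h$ points that divide the line into intervals of normal probability at most $h$. Then $\log(|\mathcal L||\mathcal T|)\le CN/h$.

The variable $Y=MZ_{L,t}$ is a supremum of sums of independent $[0,1]$-valued variables. It is therefore self-bounding, and satisfies $\log\mathsf E\exp(Y)\le2\mathsf EY$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). By Jensen's inequality, $Z=\max_{L\in\mathcal L,\,t\in\mathcal T}Z_{L,t}$ satisfies
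$$\mathsf EZ\le Ch+\frac{\log(|\mathcal L||\mathcal T|)}M\le Ch .$$
Next, let $U=\max_{L\in\mathcal L}\sup_t|\hat\mu(L\le t)-\Phi(t)|$. Lemma 2.4, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give
$$\mathsf EU\le CN^{-1/2}+C\sqrt{N/(hM)}\le Ch .$$

Take $a,b\in\mathcal A_\kappa$ and $t\in\mathcal T$, and choose $L,R_1,R_2,R_3$ as in (6). If exactly one of $W\le t$ and $L\le t$ holds, then $|L-t|\le|W-L|$. In that case either $|L-t|\le4K^2h$, or $h\le|L-t|\le4|R_i|$ for some $i$. The second alternative implies $\psi(8wR_i)=1$. Thus
$$|\hat\mu(W\le t)-\Phi(t)|\le U+(2U+Ch)+3Z .$$
By monotonicity, passing from $t\in\mathcal T$ to all real $t$ costs at most $h$. Hence $\mathsf ED_\kappa(\hat\mu)\le Ch$. ∎

Letting $M\to\infty$ recovers the Berry–Esseen bound for the full group:
$$D_\kappa(S_N)\le C_\kappa N^{-1/2}. \tag{8}$$

### 2.3. Proof of Theorem 2.1(b)

From now on, $c$ and $C$ denote positive absolute constants. We construct arrays that raise the statistic at a prescribed set of permutations and, apart from a small noise, lower it nowhere. The construction resembles the clipped Hebb rule for associative memories (Hopfield, 1982). The difficulty is to keep the row sums zero when the permutations overlap in an arbitrary way.

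**Lemma 2.6.** *Let $\mathcal S\subset S_N$ and $1\le|\mathcal S|\le s\le N^2$. There are random $f,g\in V_2$, with $\|f\|_\infty,\|g\|_\infty\le15$, such that for every $\pi\in S_N$,*
$$\langle f,g^\pi\rangle=A_\pi+B_\pi,\qquad A_\pi\ge0,\qquad \mathsf EB_\pi^2\le CN^2 .$$
*Moreover, $\mathsf P(A_\pi\ge cN^2/\sqrt s)\ge c$ for every $\pi\in\mathcal S$.*

*Proof.* Call $(i,k)$ heavy if more than $\sqrt s$ members of $\mathcal S$ send $i$ to $k$, and light otherwise. For each $i$, at most $\sqrt s$ of the $(i,k)$ are heavy. For $e=\{i,j\}$, let $T_e$ be the set of pairs $\sigma e$, where $\sigma$ ranges over the members of $\mathcal S$ for which $(i,\sigma(i))$ and $(j,\sigma(j))$ are both heavy or both light. These sets have three properties.

(i) $|T_e|\le s$.

(ii) Each index $k$ lies in at most $2\sqrt s$ members of $T_e$. Indeed, consider the members arising with $\sigma(i)=k$. If $(i,k)$ is light, there are at most $\sqrt s$ choices of $\sigma$. If it is heavy, there are at most $\sqrt s$ choices of $\sigma(j)$. The case $\sigma(j)=k$ is the same.

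(iii) If $\pi\in\mathcal S$, then $\pi e\in T_e$ for at least $N(N-2)/4$ pairs $e$. This holds because any division of $N$ indices into two classes leaves at least that many pairs within classes.

Let $\xi_p$, $p\in\mathcal E$, be independent random signs. Define
$$F_e=\max\Big\{-3,\ \min\Big(3,\ s^{-1/2}\sum_{p\in T_e}\xi_p\Big)\Big\},\qquad f=\Pi F,\qquad g=\Pi\xi .$$
The entrywise bounds on $f$ and $g$ follow from (2). For a function of $\xi$, let $\partial_p$ denote half the difference between its values at $\xi_p=1$ and at $\xi_p=-1$. Then
$$0\le\partial_pF_e\le s^{-1/2}\,1\{p\in T_e\}. \tag{9}$$

Fix $\pi$. We have $\langle f,g^\pi\rangle=\langle F,g^\pi\rangle=\sum_pu_p\xi_p$, where $u_p=\sum_e\Pi_{\pi e,p}F_e$. The linear map $F\mapsto u$ is a Euclidean contraction. Write $u_p=\bar u_p+\xi_p\partial_pu_p$, where $\bar u_p$ is the average of $u_p$ over $\xi_p$. This gives
$$\langle f,g^\pi\rangle=\sum_e\partial_{\pi e}F_e-\sum_{e,p}Q_{\pi e,p}\,\partial_pF_e+\sum_p\bar u_p\xi_p .$$
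Let $A_\pi$ be the first sum, and let $B_\pi$ be the rest.

By (2), (9), (i) and (ii), the second sum is bounded in absolute value by
$$C|\mathcal E|\,s^{-1/2}\Big(\frac{\sqrt s}N+\frac s{N^2}\Big)\le CN .$$
For the third sum, (9) and (i) give
$$
\begin{aligned}
\mathsf E\Big(\sum_p\bar u_p\xi_p\Big)^2&=\sum_p\mathsf E\bar u_p^2+\sum_{p\ne q}\mathsf E(\partial_q\bar u_p)(\partial_p\bar u_q)\\
&\le\mathsf E|u|^2+\sum_q\mathsf E|\partial_qu|^2\le\mathsf E|F|^2+\sum_q\mathsf E|\partial_qF|^2\le10|\mathcal E| .
\end{aligned}
$$
Thus $\mathsf EB_\pi^2\le CN^2$.

Finally, $0\le A_\pi\le N^2/\sqrt s$ by (9). If $p\in T_e$, then $\partial_pF_e=s^{-1/2}$ whenever $|\sum_{q\in T_e\setminus\{p\}}\xi_q|\le2\sqrt s$. This event has probability at least $3/4$ by Chebyshev's inequality. By (iii), $\mathsf EA_\pi\ge cN^2/\sqrt s$ for $\pi\in\mathcal S$. Together with the upper bound on $A_\pi$, this proves the last assertion. ∎

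We now prove part (b). Let $\eta=D_\kappa(\mu)$. Choose $x\in V_1$ with entries $\pm1$, except for one zero if $N$ is odd. For $a=b=[x,0]$, the statistic is
$$L=\sqrt N\langle x,x^\pi\rangle/|x|^2 .$$
It takes no value in $(0,N^{-1/2})$, and the normal density exceeds $0.24$ on $[0,1]$. Hence, for every $\mu$,
$$\eta\ge N^{-1/2}/10. \tag{10}$$

Put $h=\Lambda\eta$, where $\Lambda\ge100$ is an absolute constant chosen at the end. We may assume $h\le1$. By (10), it suffices to show that $h^3>\alpha N/M$ for a small absolute constant $\alpha\le1/2$. Suppose instead that $h^3\le\alpha N/M$.

The interval $[0,1]$ contains at least $1/(2h)$ disjoint intervals of the form $(t-h,t]$. For one of them, the set
$$\mathcal S=\{\pi\in\operatorname{supp}\mu:\ t-h<L(\pi)\le t\}$$
has at most $2hM$ elements. It also satisfies $\mu(\mathcal S)\ge0.24h-2\eta\ge h/5$. With $s=2\alpha N/h^2$, we have $1\le|\mathcal S|\le s\le N^2$.

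Take $f,g$ from Lemma 2.6. By (3), the arrays $[x,f]$ and $[x,g]$ belong to $\mathcal A_\kappa$. By (4), their statistic is
$$W=L+A'+B',\qquad A'\ge0,\qquad \mathsf EB'^2\le C/N\quad\text{for each }\pi .$$
For $\pi\in\mathcal S$, with probability at least $c$ we have $A'\ge c\sqrt{N/s}=ch/\sqrt{2\alpha}$. Fix $\alpha$ so that this is at least $2h$.

For every $\pi$ and every realization of $f,g$,
$$1\{L\le t\}-1\{W\le t\}\ \ge\ 1\{\pi\in\mathcal S,\ A'\ge2h\}-1\{|L-t|\le|B'|\}. \tag{11}$$
To check this, suppose first that $|L-t|>|B'|$. Then $W>t$ both when $L>t$ and when $\pi\in\mathcal S$ and $A'\ge2h$. If $|L-t|\le|B'|$, it is enough to note that the left side is nonnegative on $\mathcal S$.

The $\mu$-integral of the left side of (11) is at most $2\eta$. Since $\mu(|L-t|\le u)\le u+2\eta$ for all $u\ge0$, Chebyshev's inequality and (10) give
$$\mathsf E\,\mu(|L-t|\le|B'|)\le\int\min\Big\{1,\frac C{N(L-t)^2}\Big\}\,d\mu\le\int_0^1\Big(\sqrt{\frac C{Nv}}+2\eta\Big)dv\le C\eta .$$
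Integrating (11) and taking expectations therefore yields $ch\le C\eta$, with constants that do not depend on $\Lambda$. This is a contradiction once $\Lambda$ is large. ∎

### 2.4. Proof of Theorem 2.2

We begin with the upper bound. Let $k=k(G)$. Every left coset of $G$ contains a product of at most $k+1$ transpositions: $k$ to place the indices outside $\Omega$, and one to correct the parity. Choose such a representative $\tau$ for each coset. A uniform $\pi\in S_N$ can then be written as $\tau\sigma$, with $\sigma$ uniform on $G$. The permutations $\pi$ and $\sigma$ differ in at most $2k+2$ positions, so
$$|W(\pi)-W(\sigma)|\le\frac{4(k+1)}{\kappa\sqrt N}.$$
The upper bound follows from (8).

For the lower bound, let $\eta=D_\kappa(G)$. We may assume that $\eta$ is below a small absolute constant. By (10), $N$ is then as large as we need, and it suffices to prove $k(G)\le10\eta\sqrt N$.

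Write $\mathsf E_G$ for the average over $\pi\in G$. Truncating $W^2$ at a large constant shows that, for small $\eta$,
$$\mathsf E_GW_{a,b}^2\ge0.99\qquad\text{for all }a,b\in\mathcal A_\kappa. \tag{12}$$

*Step 1: there is one large orbit.* Let $U$ be a $G$-invariant set of size $\ell\le N/2$. Let $u$ equal $1$ on $U$ and $-\ell/(N-\ell)$ elsewhere. Let $z\in V_1$ vanish on $U$ and equal $\pm1$ at all but at most one of the other indices. Then $z\perp u$, $|u|^2\ge\ell$ and $N-1\le|z\pm u|^2\le2N$.

By (3), the arrays $[z\pm u,0]$ lie in $\mathcal A_\kappa$. Let $W_\pm$ be the statistic for $a=[z+u,0]$ and $b=[z\pm u,0]$. Since $u^\pi=u$ on $G$, the difference $W_+-W_-$ is constant on $G$, and equals
$$2\sqrt N\,|u|^2/|z+u|^2\ge\ell/\sqrt N .$$
Both distribution functions are within $\eta$ of $\Phi$, so $\ell\le10\eta\sqrt N$.

If every orbit had size at most $N/2$, then every orbit would obey this bound. Some union of orbits would then have size between $N/4$ and $N/2$, which is impossible. Hence there is an orbit $\Omega$ of size $n>N/2$. Applying the bound to its complement gives
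$$N-n\le10\eta\sqrt N. \tag{13}$$

In Steps 2–4, vectors are indexed by the points or pairs of $\Omega$, the projections $J$ and $\Pi$ refer to $\Omega$, and the resulting vectors are extended by zero. Scalar functions act entrywise. Let $\varphi(z)=\exp(1/2)\sin z$, so that $|\varphi|<1.65$. For jointly normal standard variables $\zeta,\zeta'$ with correlation $r$,
$$\mathsf E\,\varphi(\zeta)\varphi(\zeta')=\sinh r .$$
Put $\gamma=\sinh1$, so that $1.38<\gamma^2<1.39$.

*Step 2: $G$ is transitive on the unordered pairs of $\Omega$.* Suppose not. An orbit of pairs is then a regular graph that is neither empty nor complete. Its adjacency matrix has at least two eigenspaces in $\mathbf 1^\perp$. Let $P$ be the projection onto one of dimension $d\le n/2$. It commutes with $G$, so $P_{ii}=d/n$. Thus
$$\Sigma=\frac ndP,\qquad\Sigma'=\frac n{n-d}(I-P)$$
are $G$-invariant correlation matrices. Their off-diagonal entries have opposite signs, and $\sum_{i\ne j}\Sigma_{ij}\Sigma'_{ij}=-n$.

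Let $x=J\varphi(\zeta)$ and $y=J\varphi(\zeta')$, where $\zeta\sim N(0,\Sigma)$ and $\zeta'\sim N(0,\Sigma')$ are independent. The matrices $\sinh\Sigma$ and $\sinh\Sigma'$ are positive semidefinite and have $\mathbf 1$ as an eigenvector. Using $|\sinh r|\ge|r|$, we obtain, for $\pi\in G$,
$$\mathsf E\langle x,y^\pi\rangle^2\le\sum_{i,j}\sinh(\Sigma_{ij})\sinh(\Sigma'_{ij})\le n\gamma^2-n\le0.39n .$$
Since $\gamma-\sinh r\ge1-r$ on $[-1,1]$,
$$\mathsf E|x|^2=\frac1n\sum_{i,j}(\gamma-\sinh\Sigma_{ij})\ge n,$$
and likewise $\mathsf E|y|^2\ge n-2$. By (13), some realization therefore satisfies
$$\tfrac12|x|^2|y|^2-N\,\mathsf E_G\langle x,y^\pi\rangle^2\ge N^2/10 .$$
Both $|x|^2$ and $|y|^2$ are at most $2.72N$, so both are at least $N/14$. The entries of $x$ and $y$ are bounded by $3.3$. By (3) and (4), the arrays $[x,0]$ and $[y,0]$ lie in $\mathcal A_\kappa$ and have $\mathsf E_GW^2\le1/2$. This contradicts (12).

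*Step 3: $G$ is transitive on the unordered triples of $\Omega$.* Suppose not, and take an orbit containing at most half of the triples. By Step 2, every pair lies in the same number $\lambda$ of its triples, and $1\le\lambda\le(n-2)/2$. Let $T_{e,k}=\lambda^{-1/2}$ if $e\cup\{k\}$ belongs to this orbit, and $T_{e,k}=0$ otherwise. The rows of $T$ are unit vectors, and $T\mathbf 1=\sqrt\lambda\,\mathbf 1$.

We need two facts about $T$. Column $k$ is $\lambda^{-1/2}$ times the indicator of a $\lambda$-regular graph on $\Omega\setminus\{k\}$. The projection $\Pi$ subtracts $\frac\lambda{n-2}1\{k\notin e\}$ from this indicator, because that function has the form $z_i+z_j$ and has the same row sums. Therefore
$$|\Pi TJ|^2=|\Pi T|^2=\frac{n(n-1)}2\Big(1-\frac\lambda{n-2}\Big)\ge\frac{n(n-1)}4. \tag{14}$$
Next, by Step 2 the symmetric invariant matrix $JT^{\mathsf T}TJ$ is a multiple of $J$. Its trace is at most $\binom n2$, so
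$$\Big|TT^{\mathsf T}-\frac\lambda n\mathbf 1\mathbf 1^{\mathsf T}\Big|^2=|TJT^{\mathsf T}|^2=|JT^{\mathsf T}TJ|^2\le n^3/4. \tag{15}$$

Let $\zeta\sim N(0,I_n)$, $x=J\varphi(\zeta)$ and $f=\Pi\varphi(T\zeta)$. The law of $(x,f)$ is $G$-invariant. Let $(y,g)$ be an independent copy. For $\pi\in G$, put $X=\langle x,y^\pi\rangle$ and $Y=\langle f,g^\pi\rangle$. Then
$$
\begin{aligned}
\mathsf EX^2&=\gamma^2(n-1),\\
\mathsf EXY&=|\Pi\sinh(T)J|^2\ge n(n-1)/4,\\
\mathsf EY^2&=|\Pi\sinh(TT^{\mathsf T})\Pi|^2\le(\cosh1)^2n^3/4\le0.6\,n^3 .
\end{aligned}
$$
The second line uses (14) and the fact that $\sinh(T)$ is $T$ times a factor at least one. The third uses (15), the relation $\Pi\mathbf 1=0$, and the Lipschitz constant of $\sinh$ on $[0,1]$. It follows that
$$\mathsf E\,\mathsf E_G\Big(X-\frac Y{3n}\Big)^2\le(\gamma^2-0.1)\,n+1 .$$

By the law of large numbers, $|x|^2/n$ and $|y|^2/n$ tend to $\gamma$ in probability. Hence some realization has
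$$|x|^2,\,|y|^2=(\gamma+o(1))\,n,\qquad \mathsf E_G\Big(X-\frac Y{3n}\Big)^2\le(\gamma^2-0.1+o(1))\,n ,$$
where the $o(1)$ terms are uniform in $G$. By (3), the arrays $[x,f]$ and $[y,-Ng/(3n)]$ lie in $\mathcal A_\kappa$. By (4) and (13), they have $\mathsf E_GW^2\le1-0.1/\gamma^2+o(1)<0.95$. This again contradicts (12).

*Step 4: the group induced on $\Omega$ is alternating or symmetric.* We use the following consequence of Kantor (1972) and of the list of 3-transitive groups (see Cameron, 1981). A permutation group of degree $n>32$ that is transitive on unordered triples is one of these:

- the alternating or symmetric group;
- the affine group $\mathrm{AGL}(d,2)$, acting on $\mathbb F_2^d$;
- a group between $\mathrm{PSL}(2,q)$ and $\mathrm{P\Gamma L}(2,q)$, acting on $\mathbb F_q\cup\{\infty\}$.

We exclude the last two cases with arrays $a=b=[x,0]$, which satisfy (3) in both cases.

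In the affine case, let $x$ be a nontrivial character of $\mathbb F_2^d$. Then $\langle x,x^\pi\rangle\in\{0,\pm n\}$, so $W$ takes at most three values and $\eta\ge1/6$.

In the projective case, let $\chi$ be the canonical additive character of $\mathbb F_q$. Put $x_z=\operatorname{Re}\chi(z)$ and $x_\infty=0$. This vector has sum zero, satisfies $|x|^2\ge q/2$, and is invariant under field automorphisms. Hence, if $\pi\in G$ moves $\infty$, then $x^\pi=x^m$ for a map $m(z)=\alpha+\beta/(z-\delta)$ with $\beta\ne0$. In that case $\langle x,x^\pi\rangle$ is the average of the four sums
$$\sum_{z\in\mathbb F_q\setminus\{\delta\}}\chi\big(\pm z\pm m(z)\big).$$
Weil's bound for Kloosterman sums states that $|\sum_{z\ne0}\chi(uz+v/z)|\le2\sqrt q$ for $u,v\ne0$ (Lidl and Niederreiter, 1997, Theorem 5.45). It gives $|W|\le4\sqrt{N/q}<5$ with probability at least $1-1/n$. Thus $\eta\ge\Phi(-5)-1/n$, which is impossible when $\eta$ is small.

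*Step 5: conclusion.* The elements of $G$ that fix every index outside $\Omega$ form a normal subgroup of index at most $(N-n)!<n!/2$. Its restriction to $\Omega$ is therefore a nontrivial normal subgroup of the alternating or symmetric group found in Step 4. So it contains $\mathrm{Alt}(\Omega)$. By (13), $k(G)\le10\eta\sqrt N$, as required. ∎

## References

Alon, N. and Lovett, S. (2013). Almost $k$-wise vs. $k$-wise independent permutations, and uniformity for general group actions. *Theory Comput.* **9** 559–577.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234** 419–487.

Barbour, A. D. and Chen, L. H. Y. (2005). The permutation distribution of matrix correlation statistics. In *Stein's Method and Applications* 223–245. Singapore Univ. Press.

Barbour, A. D. and Eagleson, G. K. (1986). Random association of symmetric arrays. *Stoch. Anal. Appl.* **4** 239–281.

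Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* **66** 379–386.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34** 1734–1838.

Cameron, P. J. (1981). Finite permutation groups and finite simple groups. *Bull. London Math. Soc.* **13** 1–22.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13** 581–599.

Chung, J. H. and Fraser, D. A. S. (1958). Randomization tests for a multivariate two-sample problem. *J. Amer. Statist. Assoc.* **53** 729–735.

Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations. *Biometrika* **33** 129–135.

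Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.* **28** 181–187.

Friedman, J. H. and Rafsky, L. C. (1983). Graph-theoretic measures of multivariate association and prediction. *Ann. Statist.* **11** 377–391.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** 131–148.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* **79** 2554–2558.

Kantor, W. M. (1972). $k$-homogeneous groups. *Math. Z.* **124** 261–265.

Koning, N. W. and Hemerik, J. (2022). More efficient exact group-invariance testing: using a representative subgroup. arXiv:2202.00967.

Lidl, R. and Niederreiter, H. (1997). *Finite Fields*, 2nd ed. Cambridge Univ. Press.

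Liu, S., Shao, Q.-M. and Xu, J. (2026). Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

Pham, D. T., Möcks, J. and Sroka, L. (1989). Asymptotic normality of double-indexed linear permutation statistics. *Ann. Inst. Statist. Math.* **41** 415–427.

Zhao, L., Bai, Z., Chao, C.-C. and Liang, W.-Q. (1997). Error bound in a central limit theorem of double-indexed permutation statistics. *Ann. Statist.* **25** 2210–2227.

Zhu, Y. and Chen, H. (2021). A note on the permutation distribution of generalized correlation coefficients. arXiv preprint.

Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
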